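# ON THE COMPLEXITY OF LOT SIZING WITH A PRESCRIBED NUMBER OF SET-UPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y_n(m)$ be the least cost of an $n$-period production plan with exactly $m$ set-ups. If the lot costs have the Monge property, then $Y_n$ is convex, its minimum can be found in $O(n)$ time, and any one of its values can be found in $O(n\log m)$ time. We prove that the last bound is nearly optimal. For $m\le n/2$, every deterministic algorithm that handles all Monge lot costs must evaluate $\Omega(n\log m/\log\log m)$ of them in the worst case. Hence the shortest $m$-link path problem in Monge graphs has no deterministic linear-time algorithm. We also treat the Wagner-Whitin model with nonstationary unit production costs, where convexity can fail. There a single value of $Y_n$ cannot be computed in $O(n^{2-\epsilon})$ time unless formula satisfiability can be decided exponentially faster than by exhaustive search.

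**Keywords:** lot sizing, convexity, Monge property, $k$-link paths, lower bounds.

---

Tunçel and Jackson [TJ91] proved that, with stationary unit production costs, the optimal cost $Y_n(m)$ of the Dynamic Lot Size (DLS) model of Wagner and Whitin [WW58] is convex in the number $m$ of set-ups. They showed by example that the cost assumption cannot be dropped, and they suggested that convexity might lead to new algorithms. In this paper we study how fast such algorithms can be. Our main result is an unconditional lower bound of $\Omega(n\log m/\log\log m)$, for $m\le n/2$. It applies to deterministic algorithms that rely only on the Monge property, the exchange inequality responsible for convexity. A second, conditional, result gives a nearly quadratic lower bound when unit production costs vary.

Related convexity theorems appear in Aghezzaf and Wolsey [AW92] and van Hoesel and Wagelmans [HW00]. Bein, Larmore and Park [BLP92] and Aggarwal, Schieber and Tokuyama [AST94] proved convexity for all Monge costs. They used it to reduce the computation of $Y_n(m)$ to a search for a Lagrange multiplier, in which each trial takes $O(n)$ time by the algorithm of Wilber [Wi88]. After improvements by Schieber [Sc98] and Wan [Wa24], Chi and Lian [CL26] recently gave a deterministic algorithm that takes $O(n\log m)$ time for $2\le m\le n/2$. We know of no earlier superlinear lower bound for this problem. The closest result in kind is Klawe's [Kl92] bound of inverse-Ackermann type for searching partial totally monotone matrices.

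We first fix the model. For $0\le i<j\le n$, the *lot* $(i,j)$ is produced in period $i+1$ and covers periods $i+1,\dots,j$. It has length $j-i$ and cost $w(i,j)$. A *plan* with $m$ lots is a sequence of points $0=x_0<\dots<x_m=n$, and

$$Y_n(m)=\min\sum_{k=1}^m w(x_{k-1},x_k).$$

The costs are *Monge* if

$$\Delta(i,j):=w(i,j+1)+w(i+1,j)-w(i,j)-w(i+1,j+1)\ge0\qquad(i+1<j<n).$$

In the DLS model, with demands $d_j$, set-up costs $K_j$, unit production costs $c_j$ and unit holding costs $h_j$,

$$w(i,j)=K_{i+1}+\sum_{k=i+1}^j d_k\,(c_{i+1}+h_{i+1}+\dots+h_{k-1}).$$

Here $\Delta(i,j)=d_{j+1}(c_{i+1}+h_{i+1}-c_{i+2})$, which is nonnegative when unit production costs are stationary.

The algorithms cited above accept arbitrary Monge costs and learn about them by evaluating $w$ one lot at a time. In the main result we count only these evaluations. The algorithm may output either $Y_n(m)$ or an optimal $m$-lot plan.

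Our instances start from a stationary model of economic order quantity type, in which the cost of a lot is a convex function of its length. An adversary then hides rebates in it. Each rebate applies to lots that start at one point and have length in one narrow range, so excluding all rebates for a range takes $\Omega(n)$ evaluations. Before the algorithm has done so, the adversary plants rebates in a small part of the horizon. They change the number of lots used there. This moves the optimal lot length elsewhere into a narrower range, where the search must begin again.

Let $L$ be a sufficiently large integer and let $C$ be the least power of two with $C\ge L^2$. Let $b\ge C^{L+2}$ be a power of two, and put

$$m=C^{L+3},\qquad n=m\left(b+\frac b{2C}\right),\qquad M=n^3.\tag{1}$$

Other values of $n$ and $m$ will be handled by padding. Let $\nu(u)$ be the exponent of the largest power of two dividing $u$. The stationary cost of a lot of length $t$ is

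$$\phi(t)=\sum_{u=1}^n\sigma_u(t-u)^+,\qquad \sigma_u=M^{\nu(u)}.$$

A *band* is an open interval $P=(A,B)\subseteq(b,2b)$ whose width $|P|=B-A$ is a power of two dividing $A$. For a band $P$, define

$$\phi_P(t)=\sum_{u\le A}\sigma_u(u-t)^++\sum_{u\ge B}\sigma_u(t-u)^+,$$

where $u$ always ranges over $\{1,\dots,n\}$. This function is convex, has integer breakpoints, and vanishes exactly on the closure $\bar P$. Moreover,

$$\phi(t)=\phi_P(t)+\sum_{u\le A}\sigma_u(t-u)+\sum_{u\in P}\sigma_u(t-u)^+.\tag{2}$$

Consider a stretch of $\Lambda$ periods, $2b\le\Lambda\le n$. Under $\phi_P$, a cheapest division into $j$ lots is an *even* one, in which the lengths differ by at most one. Its cost is

$$f_P(j)=j\,\phi_P(\Lambda/j)=\sum_{u\le A}\sigma_u(ju-\Lambda)^++\sum_{u\ge B}\sigma_u(\Lambda-ju)^+.$$

Let $J_P(\Lambda)$ be the set of positive integers minimizing $f_P$.

**Proposition 1.** *Let $P=(A,B)$ be a band.*

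*(a) If $[\Lambda/B,\Lambda/A]$ contains an integer, then $J_P(\Lambda)$ is the set of integers in it. Otherwise $J_P(\Lambda)$ consists of exactly one of the two neighboring integers.*

*(b) If $P'\subseteq P$ is a band, then $J_{P'}(\Lambda)\subseteq J_P(\Lambda)$.*

**Proof:** As a function of real $j$, $f_P$ is convex and vanishes exactly on $[\Lambda/B,\Lambda/A]$. Write $|P|=2^v$.

Suppose this interval contains an integer $j_0$. Then (a) is immediate. Only terms with $u\in P$ contribute to $f_{P'}(j_0)$. These have $\nu(u)<v$ and coefficients at most $n$, so $f_{P'}(j_0)\le n^2M^{v-1}<M^v$. For an integer $j$ outside the interval,

$$f_{P'}(j)\ge f_P(j)\ge\min\{\sigma_A,\sigma_B\}\ge M^v.$$

This proves (b).

Otherwise $j<\Lambda/B<\Lambda/A<j+1$ for some integer $j\ge1$, and only $j$ and $j+1$ can minimize $f_P$ or $f_{P'}$. The positive terms of $f_P(j)$ are those with $B\le u<\Lambda/j$. The positive terms of $f_P(j+1)$ are those with $\Lambda/(j+1)<u\le A$. All their coefficients lie in $[1,n]$.

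Among the consecutive integers in $(\Lambda/(j+1),\Lambda/j)$, exactly one, say $u^*$, maximizes $\nu$. It does not lie in $P$, since $\nu(A)\ge v$. By the choice of $M$, its term exceeds all the other terms combined. Thus the unique minimizer is $j+1$ if $u^*\ge B$, and $j$ if $u^*\le A$. The same $u^*$ decides the comparison for $P'$, in the same way. □

We now introduce the rebates. Put

$$W_\ell=b/C^\ell,\qquad T_\ell=\frac b{2W_\ell}=\frac{C^\ell}2.$$

The adversary will choose bands

$$I_1\supset P_1\supset I_2\supset P_2\supset\dots\supset I_{L+1}\supset P_{L+1},\qquad |I_\ell|=W_\ell.$$

The first is $I_1=(b,b+W_1)$. If $a_\ell$ is the midpoint of $I_\ell$, then $P_\ell=(a_\ell,a_\ell+2W_{\ell+1})$, and $I_{\ell+1}$ is one of the two halves of $P_\ell$.

Let $\ell\le L$. A *slot* of level $\ell$ is a set of $1000bT_\ell$ consecutive points of the horizon. A *train* of level $\ell$ occupies one such slot and consists of 129 *pins*

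$$x,\quad x+T_\ell s,\quad\dots,\quad x+128T_\ell s.$$

Here $s=a_\ell-W_\ell/4$ for a *short* train and $s=a_\ell+W_\ell/4$ for a *long* train. The offset of $x$ from the start of the slot may be any integer in $[200bT_\ell,400bT_\ell)$. Every pin is therefore at least $200bT_\ell$ from both ends of its slot. Different trains occupy disjoint slots.

Given a collection of trains, let $w(i,j)=\phi(j-i)$, less a rebate

$$\rho_\ell=M^{\log_2W_\ell}$$

if $i$ is a pin of level $\ell$ and $j-i\in I_\ell$. Note that $\sigma_u\le\rho_\ell/M$ for $u\in I_\ell$, while $\sigma_u\ge\rho_\ell$ at the two endpoints of $I_\ell$.

**Proposition 2.** *The costs $w$ are Monge.*

**Proof:** Let $t=j-i$. The function $\phi$ contributes $\sigma_t$ to $\Delta(i,j)$. A pin $x$ of level $\ell$, with $I_\ell=(A,B)$, contributes a negative amount only if $i=x$ and $t=A$, or if $i+1=x$ and $t=B$. That amount is $-\rho_\ell\ge-\sigma_t$. The endpoints of the bands $I_\ell$ are all distinct, so at most one pin contributes negatively. □

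The pins cut the horizon into *segments*, each of length at least $2b$. For a band $P$, let $\mathcal R(P)$ be the set of totals obtained by choosing one number from $J_P(\Lambda)$ for each segment, where $\Lambda$ is the length of the segment. By Proposition 1, $\mathcal R(P)$ is an interval of integers, and

$$\max\mathcal R(P)-\min\mathcal R(P)\le\frac{n|P|}{b^2},\qquad \mathcal R(P')\subseteq\mathcal R(P)\ \text{ for }P'\subseteq P.\tag{3}$$

**Proposition 3.** *Let $P$ be a band contained in $P_\ell$ for every level $\ell$ at which there is a train. If $m\in\mathcal R(P)$, then every optimal $m$-lot plan earns the rebate of every pin.*

**Proof:** We begin with an observation.

$(*)$ If $\Lambda\ge100bT_\ell$, $p\in\bar P_\ell$ and $|j-\Lambda/p|<1$, then an even division of $\Lambda$ into $j$ lots has all its lengths in $I_\ell$.

Indeed, $j\ge32T_\ell$, so $|\Lambda/j-p|<p/j\le W_\ell/8$. Also $|p-a_\ell|\le W_\ell/8$. Each length is therefore within $W_\ell/4+1<W_\ell/2$ of $a_\ell$.

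Define the *reduced cost* of a plan, with any number of lots, as its cost under $\phi_P$ minus the rebates it earns.

Suppose a plan misses a rebate in a train of level $\ell$, with first pin $x$ and last pin $x'$. Let $y$ be the last point of the plan with $y\le x-100bT_\ell$. Let $y'$ be its first point with $y'\ge x'+100bT_\ell$. Replace the lots between $y$ and $y'$ as follows. Divide $[y,x]$ and $[x',y']$ as in $(*)$, and use $T_\ell$ lots of length $s$ between consecutive pins. The new plan earns all rebates of this train.

No other rebate is lost. The discarded points lie in the slot of this train. If $y$ is a pin of another train, it lies outside this slot, so its old lot was longer than $2b$ and earned nothing.

There are at most $n/b$ new lots. Each has length in $I_\ell$, and so costs at most $W_\ell^2\rho_\ell/M$ under $\phi_P$. Together they cost less than $\rho_\ell/2$. Since $\phi_P\ge0$, the reduced cost has fallen by more than $\rho_\ell/2$. Repeating this operation leads to a plan that earns every rebate.

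Now choose a number from $J_P(\Lambda)$ for each segment, with total $m$, and divide each segment evenly. The resulting plan $\pi^*$ minimizes the $\phi_P$-cost among all plans through the pins. We claim that it earns every rebate.

For the last pin of a train this follows from $(*)$ and Proposition 1(a). Every other pin is followed by a segment of length $T_\ell s$. Dividing that length by $T_\ell\pm1$ gives a value at distance at least $s/(T_\ell+1)\ge W_\ell$ from $s$, hence outside $\bar I_\ell$. By Proposition 1,

$$J_{P'}(T_\ell s)=\{T_\ell\}\qquad\text{for every band }P'\subseteq I_\ell.\tag{4}$$

So $\pi^*$ uses lots of length $s\in I_\ell$ on this segment, which proves the claim.

Let $\rho$ be the smallest rebate present. We have shown that a plan missing any rebate has reduced cost more than $\rho/2$ above that of $\pi^*$. In (2), the middle term has the same total for all $m$-lot plans. The last term has total between $0$ and $n^2\rho/M<\rho/2$. Hence an $m$-lot plan that misses a rebate costs more than $\pi^*$. □

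The next proposition lets the adversary steer the optimal lot length while using only a small part of the horizon. Fix $2L$ disjoint *regions*, each consisting of $\lfloor n/(2L)\rfloor$ consecutive points.

**Proposition 4.** *Let $1\le\ell\le L$. Suppose that the existing trains have levels below $\ell$, that their slots lie in at most $\ell-1$ regions, and that $m\in\mathcal R(P_\ell)$. Let at most $10^{-4}n$ points be marked, and let $I_{\ell+1}$ be either half of $P_\ell$. Then one or more trains of level $\ell$ can be added in a single unused region, with no new pin marked, so that $m\in\mathcal R(P_{\ell+1})$.*

**Proof:** Write $T=T_\ell$, $W=W_\ell$, $P=P_{\ell+1}$ and $X=n/(LbT)$. By (1), $X\ge C^2$.

Consider the effect of one new train. It splits a segment into two outer pieces and 128 pieces of length $Ts$. Let $p$ be either endpoint of $P$. By Proposition 1(a), the corresponding endpoint of $J_P(\Lambda)$ differs from $\Lambda/p$ by less than one. Apply this to the old segment and the two outer pieces, and apply (4) to the other pieces. The corresponding endpoint of $\mathcal R(P)$ changes by

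$$128\,T\,\frac{p-s}{p}+\theta,\qquad|\theta|<3.$$

Since $W/8\le|p-s|\le W/2$ and $b\le p\le2b$, the first term has absolute value between 4 and 32. Thus a short train raises each endpoint of $\mathcal R(P)$ by an amount between 1 and 35. A long train lowers each endpoint by such an amount.

Some region always remains unused, so some segment has length at least $n/(3L)$. Since $|P|\ge2b/C^{L+2}$, that segment alone ensures

$$\max\mathcal R(P)-\min\mathcal R(P)\ge\frac n{3L}\cdot\frac{|P|}{4b^2}-2\ge\frac C{6L}-2\ge35.$$

Add one short train. Then, as long as $m\notin\mathcal R(P)$, add a train of the type that moves $\mathcal R(P)$ toward $m$. The interval is too wide to jump over $m$. Before any addition, both $m$ and $\mathcal R(P)$ lay in $\mathcal R(P_\ell)$. By (3), wherever the trains are placed, their number is at most

$$36+\frac{n|P_\ell|}{b^2}=36+\frac{XL}C\le36+\frac XL.$$

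It remains to place them. More than $L$ regions are unused, so one of these contains at most $10^{-4}n/L$ marks. Cut it into at least $X/2000-2$ slots. At most $10^{-4}X$ of them contain more than $bT$ marks. For large $L$, more than $36+X/L$ slots remain. In each remaining slot, the marks exclude at most $129bT$ of the $200bT$ offsets. So more than a third of the offsets are available. □

We can now prove the main result.

**Theorem 1.** *There are constants $\gamma>0$ and $m_0$ with the following property. Let $m_0\le m\le n/2$. Every deterministic algorithm that computes $Y_n(m)$, or an optimal $m$-lot plan, for all Monge costs makes at least*

$$\gamma\,n\,\frac{\log m}{\log\log m}$$

*evaluations on some instance. This holds even if the costs are nonnegative integers of $O(\log^2n)$ bits.*

**Proof:** First let $n$ and $m$ be as in (1), and put $Q=2\lfloor10^{-5}n\rfloor$. We show that $LQ/2$ evaluations are necessary.

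The adversary proceeds in phases $\ell=1,\dots,L$. In phase $\ell$ it answers according to an instance $w_{\ell-1}$. At the start of the phase, three conditions hold:

- $w_{\ell-1}$ agrees with all earlier answers;
- its trains satisfy the hypotheses of Proposition 4;
- at most $Q/2$ earlier evaluations concerned lots with length in $I_\ell$.

The instance $w_0$ has no trains. It qualifies because $n=ma_1$, so that $m\in\mathcal R(P_1)$.

Phase $\ell$ ends when the total number of evaluations with length in $I_\ell$ reaches $Q$. The adversary then marks the starting points of those lots. It chooses as $I_{\ell+1}$ a half of $P_\ell$ that has received at most $Q/2$ evaluations, and obtains $w_\ell$ from Proposition 4. The new rebates affect only lots that have length in $I_\ell$ and start at an unmarked point. No earlier answer changes, so the three conditions hold again.

Each completed phase uses at least $Q/2$ evaluations. An algorithm that makes fewer than $LQ/2$ therefore halts during some phase $\ell$. Suppose its output is correct for $w_{\ell-1}$. Let $\pi$ be an optimal $m$-lot plan for $w_{\ell-1}$, taken to be the output if the output is a plan.

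Mark the points of $\pi$ as well as the starting points described above. There are at most $Q+m+1\le10^{-4}n$ marks, so Proposition 4 again gives an instance $w_\ell$. The algorithm receives the same answers on $w_\ell$ and produces the same output. The plan $\pi$ avoids the new pins, so its cost is unchanged. By Proposition 3 it is no longer optimal. Hence $Y_n(m)$ has strictly decreased, and the output is wrong for $w_\ell$.

Now let $m'\le n'/2$ be arbitrary, with $m'$ large. Take $L$ as large as possible subject to $m=C^{L+3}\le\sqrt{m'}$. Then $L=\Theta(\log m'/\log\log m')$. Let $b$ be the largest power of two with $4bm\le n'$. We have $b>n'/(8m)\ge m/4\ge C^{L+2}$, and (1) gives $n'/8\le n\le n'/2$.

Extend $w$ to the points $0,\dots,n'$ by the same formula. Let $H$ be an integer exceeding the difference between the costs of any two plans, for all instances above. For each lot starting at a point $i\ge n$, add $-H$ to its cost if $i<n+m'-m$, and add $H$ otherwise. These terms do not change $\Delta$. The optimal $m'$-lot plans are exactly the optimal $m$-lot plans on $[0,n]$ followed by one fixed sequence of lots. So the bound $LQ/2=\Omega(n'L)$ carries over.

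Adding a common constant to all lots makes the costs nonnegative. Since $\sigma_u\le M^{\log_2n}$, all numbers can be taken to have $O(\log^2n')$ bits. □

**Corollary 1.** *For $m_0\le m\le n/2$, consider a deterministic method that, for all Monge costs, finds a multiplier $\lambda$ such that some optimal plan for $w+\lambda$ has $m$ lots. If each iteration makes $O(n)$ evaluations, then the method needs $\Omega(\log m/\log\log m)$ iterations in the worst case.*

**Proof:** Given such a $\lambda$, an optimal $m$-lot plan can be found in $O(n)$ time [Wa24, Section 4]. Apply Theorem 1. □

The argument also limits randomized algorithms whose error probability is small.

**Corollary 2.** *Let $m\le n/2$. Suppose a randomized algorithm always makes at most $S$ evaluations and errs with probability at most $\delta$ on each Monge instance. If $k=\min\{m,\log_2(1/\delta)\}$ is sufficiently large, then $S=\Omega(n\log k/\log\log k)$. In particular, $S=O(n)$ is impossible when $m\to\infty$ and $\delta\to0$.*

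**Proof:** Pad as above, but choose $L$ as large as possible subject to $\mu=C^{L+3}\le\sqrt k$. Thus the unpadded instance has $\mu$ lots. Construct $w_0,\dots,w_L$ without looking at the algorithm, choosing each half, unused region, unused slot and offset uniformly at random. There are fewer than $\mu$ trains, and hence at most $4\mu$ choices.

Fix the random bits of the algorithm, and suppose $S<LQ/2$. Given that the earlier choices were acceptable to the adversary, the next is acceptable with probability at least $1/\mu$. For halves, regions and slots this holds because there are at most $\mu$ options. For offsets the probability exceeds $1/3$.

Therefore, with probability at least $\mu^{-4\mu}$, the algorithm errs on one of $w_0,\dots,w_L$. Averaging over its random bits gives $(L+1)\delta\ge\mu^{-4\mu}$. This contradicts $\delta\le2^{-\mu^2}$. □

We turn to the setting of the counterexample in [TJ91], where unit production costs vary. The usual recursion computes $Y_n(m)$ in $O(nm\log n)$ time, since each of its $m$ stages evaluates a lower envelope of lines. The next theorem indicates that its worst-case exponent, two, cannot be lowered.

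**Theorem 2.** *Let $0<\epsilon\le1/2$. Suppose that one prescribed value $Y_n(m)$ can be computed in $O(n^{2-\epsilon})$ time for all DLS instances with stationary demands and holding costs and nonnegative integer data of $O(\log n)$ bits. Then satisfiability of AND/OR/NOT formulas with $N$ variables and size $2^{o(N)}$ can be decided in $O(2^{(1-\epsilon/4)N})$ time.*

**Proof:** For each fixed $k$, the appendix transforms such a formula into an instance with $n=2^{N/2+N/k+o(N)}$ periods, together with numbers $m$ and $\Theta$. The formula is satisfiable if and only if $Y_n(m)=\Theta$. The transformation takes $n\,2^{o(N)}$ time. Take $k\ge10/\epsilon$. □

We know of no such satisfiability algorithm. The recent refutation of the Exponential Time Hypothesis concerns clauses of bounded width, and does not supply one even for general formulas in conjunctive normal form [KPSXZ26].

For general Monge costs and $m\le n/2$, Theorem 1 shows that the algorithm of Chi and Lian is optimal among deterministic algorithms up to a factor $O(\log\log m)$. Prescribing the number of set-ups is thus provably harder than optimizing over it, although a suitable multiplier always exists. Three questions remain open. We do not know whether the factor $\log\log m$ can be removed. Corollary 2 does not exclude linear expected time. Finally, Theorem 1 does not apply to algorithms that exploit the product form $\Delta(i,j)=h_{i+1}d_{j+1}$ of the classical model. It does show that a deterministic linear-time algorithm for that model would have to use more than the Monge property.

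## Appendix

**Details in the proof of Theorem 2**

Reductions from formula satisfiability follow Abboud et al. [AHVW16] and Abboud and Bringmann [AB18]. The representation of formulas by grid reachability is known; see [ABCDR09]. Arithmetic progressions are used as a source of hardness in [DFG+26]. The notation below is independent of that in Propositions 1–4.

*Encoding assignments.* Split the variables into $2k$ blocks of at most $\beta=\lceil N/(2k)\rceil$ variables. Choose distinct primes $p_1,\dots,p_{2k}$ in $[2^\beta,2^{\beta+1}]$. Put $U=p_1\cdots p_k$ and $V=p_{k+1}\cdots p_{2k}$.

A pair of integers $(u,q)$ encodes an assignment. Block $i$ is given by the low bits of $u\bmod p_i$ if $i\le k$, and by those of $(u+q)\bmod p_i$ if $i>k$. By the Chinese remainder theorem, every assignment arises with $0\le u<U$ and $0\le q<V$. Block $i$ can be read from the single number $u+aq$ whenever $a\equiv0\pmod{p_i}$ in the first case, or $a\equiv1\pmod{p_i}$ in the second.

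*Encoding the formula.* Move all negations to the leaves, and let $F$ be the number of leaves. We build a network of cells $(a,y)$ with $y\ge0$ and $y\equiv a\pmod2$. Its first and last columns contain only $(0,0)$ and $(t,0)$. A *walk* visits one cell in each column and changes $y$ by $\pm1$ at each step. A *corridor* has the single cell $(a,a\bmod2)$ in each column.

- A literal is a corridor of length $2^{\beta+2}$.
- For AND, concatenate the two networks.
- For OR, extend the shorter network by a corridor to equalize the lengths. Lift the second network by the least even number $e$ exceeding the height of the first by at least two. Precede the pair by a corridor of length $e$ together with the diagonal from $(0,0)$ to $(e,e)$. Follow it by the mirror image of this piece.

After assembly, label one interior cell of each literal's corridor with that literal, in a column from which its block can be read. A walk cannot pass between the two branches of an OR. By induction, an assignment satisfies the formula exactly when some walk meets only true labels. The height is $O(F)$, and $t=O(F(2^\beta+F))$.

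Choose an even $G=O(F)$ exceeding the height by at least three, and put $R=G(U+tV+1)$. Call $z=Gx+y$ *open in column $a$* if $0\le x\le U+tV$, the cell $(a,y)$ exists, and its label, if any, is true when read from $x$. Every column has an open value. For open values $z_0,\dots,z_t$, define

$$E_q=\sum_{a=0}^{t-1}(z_{a+1}-z_a-Gq)^2.$$

Each difference being squared is odd, so $E_q\ge t$. Equality holds exactly when $x_a=x_0+aq$ for all $a$ and the $y_a$ form a walk. Thus the formula is satisfiable if and only if $\min E_q=t$ for some $0\le q<V$.

*The first part of the horizon.* Take $d_j=1$ and $h_j=2$ throughout, so that a lot of length $\ell$ has holding cost $\ell^2-\ell$. Put

$$r=GV\le R,\qquad D=20R,\qquad n_1=2r+(t+2)D.$$

Assign set-up costs to the points $0,\dots,n_1-1$ as follows.

- Point $0$ costs nothing.
- The *ramp* points $i$ and $n_1-i$, for $1\le i\le r$, cost $10Di$.
- For $z$ open in column $a$, the point $r+(a+1)D+z$ costs $D^2$, less $z^2$ if $a\in\{0,t\}$. These points form *window* $a$.
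- All other points cost $2n_1^2$.

Let $Z(j)$ be the least set-up and holding cost of a $j$-lot plan on $[0,n_1]$. Fix $q<V$ and put $g=Gq$. Subtract $10D(r-g+\frac12)\le11DR$ from every set-up cost, and consider an optimal plan with any number of lots.

It uses no point of the last type, whose cost exceeds any saving in holding cost. It uses all ramp points with $i\le r-g$, whose costs are negative. It uses every window, since adding a point in an unused window saves at least $2(D-R)^2>D^2$. Hence all its lots have length at most $2D$.

It uses each window only once. Deleting one of two points in a window adds at most $4DR$ in holding cost and saves at least $D^2-R^2-11DR>4DR$. Finally, it uses no ramp point with $i>r-g$. If the largest such index on one side were $r-g+e$, deleting these points would add at most $4De$ and save at least $5De$.

The plan therefore has $m_q=2(r-g)+t+2$ lots, and it attains $Z(m_q)$. Apart from unit lots, its lengths are $D+g+z_0$, the numbers $D+z_{a+1}-z_a$, and $D+g-z_t$. The sum of their squares, less $z_0^2+z_t^2$, is

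$$(t+2)D^2+4Dg-(t-2)g^2+E_q.$$

Consequently

$$Z(m_q)=B_q+\min E_q-t,$$

where $B_q$ is an explicit polynomial in $r,g,t,D$.

Put $s=2r+t+2$. For $1\le j\le s$, define $\tau(j)=-B_q$ if $j=m_q$, and $\tau(j)=1$ otherwise. Then $\min_j\{Z(j)+\tau(j)\}$ is zero if the formula is satisfiable and positive otherwise.

*The second part of the horizon.* Append $s$ pairs of periods, each consisting of a *regular* period followed by a *terminal* period. Then append $20s$ *tail* periods. Thus $n=n_1+22s$. Put $H=n^5$ and assign costs as follows.

- The first $n_1$ periods have unit production cost $H^2+sH$.
- Regular period $i$ has unit cost $H^2+(s-i)H$ and no set-up cost.
- Terminal and tail periods have unit cost zero.
- Tail periods have set-up cost $H^3$.

*Continuation $i$* has set-ups in regular periods $1,\dots,i$ and terminal period $i$. Choose the set-up cost of terminal period $i$ so that this continuation costs exactly

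$$10sH^2+\tau(s+1-i)$$

over the appended periods. All holding costs, the total set-up cost in the first part, and the values of $\tau$ are $O(n^3)$ in absolute value. Hence every terminal set-up costs at least $8sH^2$. Let

$$m=s+2,\qquad\Theta=n_1(H^2+sH)+10sH^2.$$

An $m$-lot plan ending with a continuation costs $\Theta+O(n^3)$. Every plan pays the first term of $\Theta$ for the first $n_1$ units. A tail set-up, two terminal set-ups, or production of the tail demand at a positive unit cost would each cost at least a further $16sH^2$.

So the last set-up of an optimal plan is its only terminal one, say number $i$. Omitting any of the regular periods $1,\dots,i$ raises the production cost by at least $H$, which outweighs the $O(n^3)$ terms. An optimal plan therefore ends with continuation $i$, and has $s+1-i$ lots in the first part. Hence

$$Y_n(m)=\Theta+\min_{1\le j\le s}\{Z(j)+\tau(j)\}.$$

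All data are nonnegative integers bounded by a fixed power of $n$. Finally, $n=O(tR)\le2^{N/2+N/k+o(N)}$, as required.
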